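# COVERAGE OF PLAUSIBLE BOUNDS WITH A PLUG-IN LIPSCHITZ CONSTANT: WHY DIMENSION TWO IS SPECIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plausible inference bounds the mean performance of unsimulated systems by optimizing over the Lipschitz functions that fit the simulation output. When the Lipschitz constant is unknown, Keslin, Apley, and Nelson plug in the smallest constant that fits. We ask whether the resulting bounds cover. We take a fixed nonconstant Lipschitz mean on the Euclidean cube $[0,1]^q$, $k\to\infty$ independent design points with density bounded above and below, and a fixed number $n\ge4$ of normal replications with variances bounded above and below. With the published cutoffs and levels $\alpha<\beta\le1/2$, the bounds are asymptotically valid outside a set of vanishing volume, for every such problem, if and only if $q=2$. For $q=1$ and the published levels, the Type I error can exceed $0.29$ instead of $0.05$. For $q\ge3$ the bounds can miss on nearly the whole cube. We also find the gap between the two cutoffs that is needed to make the missed volume vanish, up to a logarithmic factor when $q=2$.

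## 1 INTRODUCTION

Feasibility screening removes a simulated system $x$ when the output shows, with high confidence, that its mean performance $\mu(x)$ is below a threshold. If $\mu$ is Lipschitz continuous with a known constant $\lambda^\star$, then even unsimulated systems can be removed. One collects the $\lambda^\star$-Lipschitz functions whose discrepancy from the data is at most a cutoff $D_{1-\alpha}$, and uses their pointwise maximum and minimum as confidence bounds.

Keslin, Apley, and Nelson (2024), hereafter KAN, address the usual case in which $\lambda^\star$ is unknown. They replace it by the smallest constant $\hat\lambda$ for which some function meets a tighter cutoff $D_{1-\beta}$. Their error guarantee is proved for $\lambda^\star$, whereas $\hat\lambda$ is a *lower* confidence bound. The true mean may therefore be absent from the class that is searched. Yet their experiments show no Type I errors, even when $\hat\lambda$ is less than a quarter of $\lambda^\star$.

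The procedure has one safeguard against a constant that is too small: the *slack* $D_{1-\alpha}-D_{1-\beta}$ between its two cutoffs. Is this slack enough?

With $k$ design points the slack has order $k^{1/2}$. For random designs on a cube with fixed replication, we show that the slack needed to cover all but a vanishing fraction of the $q$-dimensional decision space is governed by $k^{\theta_q}$, where

$$\theta_1=\frac12,\qquad \theta_q=\frac{3(q-1)}{4q}\quad(q\ge2).$$

The exponents are $1/2,\ 3/8,\ 1/2,\ 9/16,\dots$, and they tend to $3/4$. Only the second is below $1/2$. Thus the published slack is more than enough in the plane and, in the worst case, insufficient in every other dimension.

Two effects compete. As $q$ grows, Lipschitz functions fit more of the noise, and the estimator spends this saving on a poorer fit where $\mu$ is steep. This creates a bias $b$ that increases with $q$. On the other hand, raising a Lipschitz function by $b$ at a typical point forces a change only on a thin region, of volume at most about $b^{(q-1)/2}$. The repair costs about $kb^{(q+3)/2}$ in discrepancy, and this cost is smallest when $q=2$. The proofs make this heuristic exact through a geometric inequality for Lipschitz functions and a lattice property of the discrepancy.

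Section 2 discusses related work and Section 3 states the setting. Section 4 analyzes the discrepancy. Sections 5 and 6 treat sufficient and insufficient slack, and Section 7 applies the results to the published cutoffs.

## 2 LITERATURE REVIEW

Plausible inference was introduced by Plumlee and Nelson (2018) and developed by Eckman et al. (2022) and Qiao et al. (2024), with the structural information taken as known. KAN show that $\hat\lambda$ is a lower confidence bound and that it asymptotically exceeds every constant below $\lambda^\star$; see also Keslin (2026). Neither of those two papers proves a coverage statement for the plug-in bounds.

On the unit interval, Davies et al. (2009) minimize derivative bounds over a confidence region, and construct confidence bands under prescribed shape or smoothness constraints. Low (1997), Genovese and Wasserman (2008), and Armstrong and Kolesár (2018) show that intervals valid uniformly over a class can adapt to unknown smoothness only to a limited extent. Our question is different because $\mu$ stays fixed as $k$ grows. Coverage at most points, rather than at all points, has been studied for other procedures by Hall and Horowitz (2013) and Cai et al. (2014).

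The rate at which Lipschitz functions fit noise is classical (Dudley 1969; Ajtai et al. 1984). Wang (2026) obtains sharp risk and bias rates for Lipschitz least squares with a known constant. That paper, building on work of Peng, uses two devices that also appear below: fitting noise with small tents, and controlling noise through gradient energy where the Lipschitz constraint is nearly tight. It concerns estimation error rather than coverage or an estimated constant.

Our geometric lemma borrows the pairing of Macbeath regions with polar volumes from convex approximation (Bárány and Larman 1988; Arya et al. 2012). The lattice identity in Section 6 is a basic case of submodularity (Topkis 1978).

## 3 PROBLEM OVERVIEW

We use the random-design setting of KAN's convergence theorem, specialized as follows.

**Assumption 1**

(a) $\mathscr X=[0,1]^q$ has the Euclidean metric, and the smallest Lipschitz constant of $\mu$ is $\lambda^\star\in(0,\infty)$.

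(b) The design points $x_1,\dots,x_k$ are i.i.d. with a density $p$ bounded above and away from zero.

(c) Each $x_i$ receives a fixed number $n\ge4$ of independent $N(\mu(x_i),\sigma^2(x_i))$ replications, independently across points. The measurable function $\sigma$ is bounded above and away from zero.

Let $M_\lambda$ be the set of $\lambda$-Lipschitz functions on $\mathscr X$. With sample means $\bar Y(x_i)$ and sample standard deviations $\hat\sigma(x_i)$, the discrepancy is

$$d(\phi)=\sum_{i=1}^k\frac{\sqrt n\,|\phi(x_i)-\bar Y(x_i)|}{\hat\sigma(x_i)}.$$

The variable $d(\mu)$ is a sum of $k$ independent absolute $t_{n-1}$ variables. Fix $\beta\in(0,1)$, let $D_{1-\beta}$ be the $1-\beta$ quantile of $d(\mu)$, and define

$$F(\lambda)=\min_{\phi\in M_\lambda}d(\phi),\qquad \hat\lambda=\min\{\lambda\ge0:F(\lambda)\le D_{1-\beta}\}.$$

The function $F$ is the value of a linear program and is continuous and nonincreasing. Hence $F(\hat\lambda)=D_{1-\beta}$ whenever $\hat\lambda>0$. Let $\hat\phi$ attain $F(\hat\lambda)$.

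For a deterministic slack $\Delta_k\in[0,k]$, the plausible set and the plug-in bounds are

$$\mathscr P=\{\phi\in M_{\hat\lambda}:d(\phi)\le D_{1-\beta}+\Delta_k\},\qquad U(x)=\max_{\phi\in\mathscr P}\phi(x),\qquad L(x)=\min_{\phi\in\mathscr P}\phi(x).$$

KAN's bounds correspond to $\Delta_k=D_{1-\alpha}-D_{1-\beta}$ with $\alpha<\beta$. We call these the *published cutoffs*.

Write $v^2=\operatorname{Var}|t_{n-1}|$. Let $\Phi$ and $z_{1-\beta}$ be the distribution function and quantile of a standard normal variable $Z$. The central limit theorem gives

$$W_k:=D_{1-\beta}-d(\mu),\qquad \frac{W_k}{\sqrt k}\Rightarrow v(z_{1-\beta}-Z),\qquad \frac{D_{1-\alpha}-D_{1-\beta}}{\sqrt k}\to v(z_{1-\alpha}-z_{1-\beta}).\tag{1}$$

A system is screened out when $U(x)$ is below the feasibility threshold. Therefore $\mathbb P(U(x)<\mu(x))$ is its largest Type I error over the thresholds at which it is feasible. Let

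$$\operatorname{err}_k(x)=\mathbb P\big(\mu(x)\notin[L(x),U(x)]\big).$$

With a known constant and cutoff $D_{1-\alpha}$, this probability is at most $\alpha$ everywhere. We call the plug-in bounds *valid in measure* in dimension $q$ if $\int(\operatorname{err}_k(x)-\alpha)_+\,dx\to0$ for every problem satisfying Assumption 1.

Finally, set

$$r_k=\begin{cases}k^{-1/2},&q=1,\\ k^{-1/2}\log k,&q=2,\\ k^{-1/q},&q\ge3,\end{cases}\qquad\qquad \Delta_k^\star=k\,r_k^{(q+3)/4}.$$

Then $\Delta_k^\star=k^{\theta_q}$ for $q\neq2$, and $\Delta_k^\star=k^{3/8}(\log k)^{5/4}$ for $q=2$.

We write $|\cdot|$ for the volume of a set and $\|\cdot\|_s$ for the $L^s(\mathscr X)$ norm. Constants $C$ do not depend on $k$. Unless stated otherwise, they may depend on the problem and on the parameter $K$ introduced below.

## 4 BEHAVIOR OF THE DISCREPANCY

Assumption 1 is in force throughout. Put

$$a(x)=\frac{\sqrt n}{\sigma(x)},\qquad Z_i=a(x_i)\big(\bar Y(x_i)-\mu(x_i)\big),\qquad w_i=\frac{\sigma(x_i)}{\hat\sigma(x_i)}.$$

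The variables $x_i,Z_i,w_i$ are independent, $Z_i$ is standard normal, and $\mathbb Ew_i^2<\infty$. Define

$$H_i(t)=w_i\big(|Z_i-a(x_i)t|-|Z_i|\big),\qquad \rho(t)=\mathbb E|Z-t|-\mathbb E|Z|.$$

Since $\rho'=2\Phi-1$,

$$|\rho'(t)|\le|t|,\qquad \frac{\min(t^2,|t|)}C\le\rho(t)\le\frac{t^2}{\sqrt{2\pi}},\qquad \rho(t)=\frac{t^2}{\sqrt{2\pi}}+O(t^4).\tag{2}$$

For $Q\subset\mathscr X$ let

$$R_Q(f)=\mathbb E(w_1)\int_Q\rho(af)\,p,\qquad G_Q(f)=\sum_{i:x_i\in Q}H_i(f(x_i))-kR_Q(f).$$

We omit the subscript when $Q=\mathscr X$. The discrepancy then splits into a mean part and a noise part:

$$d(\mu+f)-d(\mu)=kR(f)+G(f).\tag{3}$$

Let $\mathscr Q_j$ be the partition of $\mathscr X$ into dyadic cubes of side $2^{-j}$. Let $J$ be the least integer with $2^{-J}\le k^{-1/q}$.

**Lemma 1** There are a random function $\xi\ge0$ and a random variable $\Xi\ge\|\xi\|_2$, with $\mathbb E\Xi\le Ckr_k$, for which the following hold simultaneously for all Lipschitz $f$ and $g$.

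(a) $|G(f)|\le C\,\Xi\,(\|f\|_\infty+\|\nabla f\|_{2q})$.

(b) If $f,g\in M_\lambda$, $Q\in\mathscr Q_m$ with $m\le J$, and $|f-g|\le\lambda2^{-m}$ on $Q$, then $|G_Q(f)-G_Q(g)|\le C\lambda\int_Q\xi$.

*Proof.* Identify real numbers with constant functions, and let $X_Q$ be the Lipschitz constant of $t\mapsto G_Q(t)$. It is at most the supremum over $u$ of the absolute value of the centered sum of

$$1_Q(x_i)\,w_i\,a(x_i)\,\operatorname{sgn}\big(u-Z_i/a(x_i)\big).$$

Symmetrize, order the terms by $Z_i/a(x_i)$, and apply Doob's $L^2$ inequality to the partial sums. This gives $\mathbb EX_Q^2\le Ck|Q|$.

For $Q\in\mathscr Q_J$, let $N_Q$ be $\sum_{x_i\in Q}w_ia(x_i)$ plus its expectation. Then $\mathbb EN_Q^2\le C$ and $|G_Q(f)-G_Q(t)|\le N_Q\sup_Q|f-t|$.

For $0\le j\le J$, let $\xi_j=2^{-j}X_Q/|Q|$ on each $Q\in\mathscr Q_j$. Let $\xi_{J+1}=2^{-J}N_Q/|Q|$ on each $Q\in\mathscr Q_J$. Then

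$$\mathbb E\|\xi_j\|_2^2\le Ck2^{j(q-2)}\quad(j\le J),\qquad \mathbb E\|\xi_{J+1}\|_2^2\le Ck^{2-2/q}.$$

Take $\xi=\sum_j\xi_j$ and $\Xi=\sum_j\|\xi_j\|_2$. Summing over $j$ gives $\mathbb E\Xi\le Ckr_k$.

Let $Q_j(y)$ be the cube of $\mathscr Q_j$ containing $y$, and let $y_Q$ be the center of $Q$. Approximate $f$ by its values at the centers of successively finer cubes, and telescope. For $Q\in\mathscr Q_m$ this yields

$$|G_Q(f)-G_Q(f(y_Q))|\le\sum_{j=m+1}^{J+1}\int_Q\xi_j(y)\,2^j\operatorname{osc}_{Q_{j-1}(y)}(f)\,dy.\tag{4}$$

For (b), apply (4) to $f$ and to $g$, and add

$$|G_Q(f(y_Q))-G_Q(g(y_Q))|\le\lambda2^{-m}X_Q=\lambda\int_Q\xi_m.$$

For (a), take $m=0$ and note that $|G(t)|\le|t|\,\|\xi_0\|_2$. Morrey's inequality on a cube $Q$ of side $s$ states that

$$\operatorname{osc}_Q(f)\le Cs\Big(|Q|^{-1}\int_Q\|\nabla f\|^{2q}\Big)^{1/(2q)}.$$

Hence $y\mapsto2^j\operatorname{osc}_{Q_{j-1}(y)}(f)$ has $L^{2q}$ norm, and so $L^2$ norm, at most $C\|\nabla f\|_{2q}$. Apply Cauchy–Schwarz in (4). ∎

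For $K\ge\lambda^\star$ define the event

$$\Omega_K=\{\Xi+|W_k|\le Kkr_k\}.$$

By (1) and Lemma 1, $\limsup_k\mathbb P(\Omega_K^c)\to0$ as $K\to\infty$. On $\Omega_K$, the arguments below are deterministic.

**Lemma 2** On $\Omega_K$, for large $k$, every $\phi\in M_K$ with $d(\phi)\le D_{1-\beta}+Kkr_k$ satisfies

$$\|\phi-\mu\|_2^2\le Cr_k,\qquad \|\phi-\mu\|_\infty\le Cr_k^{1/(q+2)}.$$

Moreover, $\hat\lambda\ge\lambda^\star/2$.

*Proof.* Let $f=\phi-\mu\in M_{2K}$. By (3) and Lemma 1(a), $R(f)\le Cr_k(1+\|f\|_\infty)$.

If $\|f\|_\infty\ge1+4K\sqrt q$, then $|f|\ge\|f\|_\infty/2$ everywhere. By (2) this gives $R(f)\ge\|f\|_\infty/C$, which is impossible for large $k$. So $f$ is bounded, and (2) gives $\|f\|_2^2\le CR(f)\le Cr_k$.

Next, $|f|\ge\|f\|_\infty/2$ within distance $\|f\|_\infty/(4K)$ of a maximizer of $|f|$. Thus $\|f\|_\infty^{q+2}\le C\|f\|_2^2$.

Finally, $\mu$ is at positive uniform distance from $M_{\lambda^\star/2}$. Applying the uniform bound to $\hat\phi$ rules out $\hat\lambda<\lambda^\star/2$. ∎

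The next lemma measures how much noise can be fitted.

**Lemma 3** Let $q\ge2$ and $\lambda>0$, and suppose $a\ge a_0$ in the interior of a cube $Q_0\subset\mathscr X$. With probability tending to one, there is $u\in M_\lambda$, vanishing outside $Q_0$, such that

$$d(\mu+u)\le d(\mu)-c_\ast a_0\lambda k^{1-1/q}.$$

Here $c_\ast>0$ depends only on $q,n,p$ and $Q_0$.

*Proof.* Divide $Q_0$ into $\lceil k^{1/q}\rceil^q$ equal cubes, of side $s$. Call a cube *good* if it contains exactly one design point $x_i$, this point is at least $s/4$ from its boundary, $|Z_i|\ge1$, and $w_i\ge1$.

Each cube is good with probability bounded away from zero. Changing one triple $(x_i,Z_i,w_i)$ changes the number of good cubes by at most two, so that number has variance $O(k)$ by the Efron–Stein inequality. With probability tending to one, a fixed positive fraction of the cubes is therefore good.

On each good cube $Q$ set $u=\operatorname{sgn}(Z_i)\,\lambda\operatorname{dist}(\cdot,\partial Q)$. Set $u=0$ elsewhere. For large $k$ we have $|au|\le1$, so each good cube contributes

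$$H_i(u(x_i))=-w_ia(x_i)|u(x_i)|\le-a_0\lambda s/4.\qquad∎$$

## 5 SUFFICIENT SLACK

### 5.1 Pairs at Which the Lipschitz Constraint Is Nearly Tight

Raising a Lipschitz function at $x$ forces it up at $y$ only if its slope from $y$ to $x$ is nearly maximal. A single $y$ can be affected by every $x$, as at the bottom of a cone. We need to show that such points are rare in an $L^2$ sense, and we begin with a fact about approximately monotone sets.

**Lemma 4** Let $\Gamma\subset\mathbb R^m\times\mathscr B$ be compact, where $\mathscr B$ is a ball in $\mathbb R^m$, and let $\varepsilon>0$. Suppose that

$$(u-u')\cdot(y-y')\ge-\varepsilon\quad\text{for all }(y,u),(y',u')\in\Gamma.\tag{5}$$

Then the fibers $\Gamma_y=\{u:(y,u)\in\Gamma\}$ satisfy $\int|\Gamma_y|^2dy\le C_m\varepsilon^m|\mathscr B|$.

*Proof.* Let $V_y$ be the convex hull of $\Gamma_y$. Inequality (5) extends to $u\in V_y$ and $u'\in V_{y'}$. Consider only those $y$ with $|V_y|>0$.

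By John's theorem there are a point $u_y$ and an ellipsoid $E_y$ centered at the origin with $u_y+E_y\subset V_y\subset u_y+mE_y$. Define the core

$$V_y^\ast=\Big\{u:\ u+\tfrac1{4m}(V_y-V_y)\subset V_y\Big\}.$$

The cores depend measurably on $y$, because $y\mapsto V_y$ is upper semicontinuous. Since $2E_y\subset V_y-V_y\subset2mE_y$, the core contains $u_y+E_y/2$. Hence $|V_y^\ast|\ge(2m)^{-m}|V_y|$.

Fix $u$ and let $I_u=\{y:u\in V_y^\ast\}$. If $y,y'\in I_u$, then $u+E_y/(2m)\subset V_y$ and $u\in V_{y'}$. By (5), $y'-y\in2m\varepsilon E_y^\circ$, where $E_y^\circ$ is the polar ellipsoid. The product $|E_y||E_y^\circ|$ depends only on $m$, so

$$|I_u|\le C_m\varepsilon^m/|V_y|\quad\text{for every }y\in I_u.$$

It follows that $\int_{I_u}|V_y|\,dy\le C_m\varepsilon^m$. By Fubini's theorem,

$$\int|V_y|^2dy\le(2m)^m\int|V_y||V_y^\ast|\,dy=(2m)^m\int_{\mathscr B}\int_{I_u}|V_y|\,dy\,du\le C_m\varepsilon^m|\mathscr B|.\qquad∎$$

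**Lemma 5** For $\phi\in M_1$ and $h>0$, let

$$\nu(y)=\big|\{x\in\mathscr X:\phi(x)-\phi(y)\ge\|x-y\|-h\}\big|.$$

Then $\|\nu\|_2\le C_qh^{(q-1)/2}$.

*Proof.* The case $q=1$ is trivial, so let $q\ge2$. For $0<r\le\sqrt q$, let $\Theta_r(y)$ be the set of unit vectors $u$ with $y+ru\in\mathscr X$ and $\phi(y+ru)-\phi(y)\ge r-h$.

We have $\|ru-z\|\le r-u\cdot z+\|z\|^2/(2r)$ for every $z$. Thus, for $u\in\Theta_r(y)$ and $y'\in\mathscr X$,

$$\phi(y')\ge\phi(y+ru)-\|ru-(y'-y)\|\ge\phi(y)+u\cdot(y'-y)-h-\frac{\|y'-y\|^2}{2r}.$$

Adding the corresponding inequality for $u'\in\Theta_r(y')$ gives

$$\big[(u+y/r)-(u'+y'/r)\big]\cdot(y-y')\ge-2h.$$

Let $\Pi_j$ delete the $j$th coordinate, and restrict $y$ to a slice on which that coordinate is fixed. The pairs $(\Pi_jy,\Pi_j(u+y/r))$ with $u\in\Theta_r(y)$ form a compact set. It satisfies (5) with $m=q-1$ and $\varepsilon=2h$, and its second components lie in a ball of radius $2\sqrt q/r$. Apply Lemma 4 and integrate over the slices to obtain

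$$\int|\Pi_j\Theta_r(y)|^2dy\le C_q(h/r)^{q-1}.$$

Every unit vector has a coordinate of size at least $q^{-1/2}$. So the surface area of $\Theta_r(y)$ is at most $2\sqrt q\sum_j|\Pi_j\Theta_r(y)|$. Polar coordinates and Minkowski's integral inequality now give

$$\|\nu\|_2\le C_q\int_0^{\sqrt q}r^{q-1}(h/r)^{(q-1)/2}dr\le C_qh^{(q-1)/2}.\qquad∎$$

### 5.2 Coverage

**Theorem 1** Under Assumption 1, if $\Delta_k/\Delta_k^\star\to\infty$, then

$$\big|\{x:\mu(x)\notin[L(x),U(x)]\}\big|=O_{\mathbb P}\Big((\Delta_k^\star/\Delta_k)^{4/(q+7)}\Big).$$

In particular, $\int\operatorname{err}_k(x)\,dx\to0$.

*Proof.* Negating all outputs exchanges $U$ and $-L$, so it suffices to treat $U$.

We first reduce to $\hat\lambda\le K$. If $q\ge2$, Lemma 3 with $Q_0=\mathscr X$ shows that $F(\lambda^\star+\lambda)\le d(\mu)-\lambda\sqrt k/C$ with probability tending to one, where $C$ does not depend on $\lambda$. By (1), $\hat\lambda=O_{\mathbb P}(1)$. If $q=1$, then $\Delta_k\ge|W_k|$ on $\Omega_K$ for large $k$. In that case $\hat\lambda>K$ implies $\mu\in\mathscr P$, and nothing is missed. We may therefore work on $\Omega_K\cap\{\hat\lambda\le K\}$, where Lemma 2 gives

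$$\hat\lambda\ge\lambda^\star/2,\qquad d(\hat\phi)=D_{1-\beta},\qquad \|\hat\phi-\mu\|_2^2\le Cr_k.$$

Let $\gamma=(\Delta_k/\Delta_k^\star)^{2/(q+7)}$ and $h=\gamma\sqrt{r_k}$. For large $k$ we have $k^{-1/q}\le h\le1$, using $\Delta_k\le k$. Choose $m\le J$ with $2^{-m}\le h<2^{1-m}$. For each $x$ define

$$\phi_x(y)=\max\{\hat\phi(y),\ \hat\phi(x)+h-\hat\lambda\|x-y\|\}.$$

Then $\phi_x\in M_{\hat\lambda}$, $0\le\phi_x-\hat\phi\le h$, and $\phi_x(x)=\hat\phi(x)+h$. Every cube of $\mathscr Q_m$ on which $\phi_x$ differs from $\hat\phi$ is contained in

$$E_x=\{y:\hat\phi(x)-\hat\phi(y)\ge\hat\lambda(\|x-y\|-h')\},\qquad h'=h\big(1/\hat\lambda+2\sqrt q\big)\le Ch.$$

Use (2) for the mean part of (3), and Lemma 1(b) on each such cube for the noise part. This gives

$$0\le d(\phi_x)-d(\hat\phi)\le C\int_{E_x}\big(kh|\hat\phi-\mu|+kh^2+\xi\big)\,dy.$$

The integrand has $L^2$ norm at most $Ckh^2$. Integrate over $x$, interchange the integrals, and apply Cauchy–Schwarz together with Lemma 5 for $\hat\phi/\hat\lambda$. We obtain

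$$\int\big(d(\phi_x)-d(\hat\phi)\big)\,dx\le Ckh^{(q+3)/2}=C\gamma^{(q+3)/2}\Delta_k^\star=C\gamma^{-2}\Delta_k.$$

By Markov's inequality, $\phi_x\in\mathscr P$ outside a set of $x$ of volume $C\gamma^{-2}$. Also $\hat\phi(x)+h\ge\mu(x)$ outside a set of volume $Cr_k/h^2=C\gamma^{-2}$. At all remaining points, $U(x)\ge\phi_x(x)\ge\mu(x)$.

The last assertion follows from Fubini's theorem and bounded convergence. ∎

**Remark:** For $q\ge2$ we have $\Delta_k^\star=o(kr_k)$, so Theorem 1 admits slacks with $\Delta_k\le kr_k$. For these, Lemma 2 shows that $U$ and $L$ still converge uniformly to $\mu$ in probability. Coverage is not obtained by making the bounds uninformative.

## 6 INSUFFICIENT SLACK

The examples in this section use the uniform design. Put $\kappa=\mathbb E(w_1)/\sqrt{2\pi}$ and $\delta=\lambda^\star-\hat\lambda$. By (2),

$$R(f)=\kappa\int a^2f^2+O\big(\|f\|_\infty^2\|f\|_2^2\big).\tag{6}$$

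### 6.1 One Decision Variable

In one dimension a straight line is already a counterexample.

**Theorem 2** Let $q=1$, $\mu(x)=x$, $a\equiv1$, and let the design be uniform. If $B=\limsup_k\Delta_k/\sqrt k<\infty$, then for every $x\in(1/2,1]$,

$$\liminf_{k\to\infty}\mathbb P\big(U(x)<\mu(x)\big)\ge\Phi\Big(z_{1-\beta}-\frac{B}{3v(2x-1)^2}\Big).$$

*Proof.* Work on $\Omega_K\cap\{W_k>0\}$ with $K>B$. Then $F(1)\le d(\mu)<D_{1-\beta}$, so $\delta>0$. Suppose some $\phi\in\mathscr P$ has $\phi(x)\ge\mu(x)$. Put $f=\phi-\mu$, so that $-2\le f'\le-\delta$ almost everywhere.

Let $f_x(y)=\delta(x-y)$ and $g=f-f_x$. The function $g$ is nonincreasing and $g(x)\ge0$. Hence

$$\int gf_x=\int(g-g(x))f_x+g(x)\,\delta\,(x-\tfrac12)\ge0.$$

Therefore

$$\|f\|_2^2\ge\|f_x\|_2^2=\frac{\delta^2}{12}\big(1+3(2x-1)^2\big).\tag{7}$$

By Lemma 2, $\|f\|_2^2\le Ck^{-1/2}$ and $\|f\|_\infty\le Ck^{-1/6}$. Monotonicity gives $\|f'\|_2^2\le2\int|f'|\le4\|f\|_\infty$. So (3), (6) and Lemma 1(a) yield

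$$d(\mu+f)-d(\mu)=\kappa k\|f\|_2^2+o(\sqrt k).$$

Since (7) implies $\delta^2\le Ck^{-1/2}$, the same expansion holds for $\bar f(y)=\delta(\frac12-y)$. As $\mu+\bar f\in M_{\hat\lambda}$,

$$W_k=F(\hat\lambda)-d(\mu)\le\kappa k\delta^2/12+o(\sqrt k).$$

Combining this with (7) and $d(\phi)-d(\mu)\le W_k+\Delta_k$ gives

$$3(2x-1)^2W_k\le\Delta_k+o(\sqrt k).$$

Whenever this inequality fails, $U(x)<\mu(x)$. Apply (1) and let $K\to\infty$. ∎

### 6.2 Two or More Decision Variables

Let $q\ge2$, $0<\ell<1$ and $A\ge1$. Let $\tau(x)$ be either the first coordinate of $x$ or $\|x\|$, and put $S=\{\tau\le\ell\}$. A *ramp* of length $\ell$ is the problem with uniform design and

$$\mu=\lambda^\star\min(\tau,\ell),\qquad a=1\text{ on }S,\qquad a=A\text{ off }S.$$

We call it *planar* or *radial* according to the choice of $\tau$. Its variance is constant when $A=1$.

Fitting noise on the flat part pushes $\hat\lambda$ below the slope of the ramp, as the next lemma shows.

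**Lemma 6** There are $c_0,c_1>0$, depending only on $q,n,\ell$, such that $\delta_0=(c_0A\lambda^\star k^{-1/q})^{1/2}$ satisfies

$$\liminf_k\mathbb P(\delta\ge\delta_0)\ge\begin{cases}\Phi(z_{1-\beta}+c_1A\lambda^\star/v),&q=2,\\1,&q\ge3.\end{cases}$$

*Proof.* Apply Lemma 3 with $Q_0=[\ell,1]^q$ and $\lambda=\lambda^\star/2$. It provides $u$ with $d(\mu+u)\le d(\mu)-2c_1A\lambda^\star k^{1-1/q}$, where $c_1=c_\ast/4$.

Set $c_0=c_1/(2\kappa)$ and $f_0=\delta_0(\ell-\tau)_+$. By (2), $kR(f_0)\le\kappa k\delta_0^2$. A variance bound gives $G(f_0)=O_{\mathbb P}(\delta_0\sqrt k)=o_{\mathbb P}(k\delta_0^2)$.

The functions $f_0$ and $u$ are never both nonzero, so their effects on $d$ add. Also $\mu+f_0+u\in M_{\lambda^\star-\delta_0}$ for large $k$. With probability tending to one, therefore,

$$F(\lambda^\star-\delta_0)\le d(\mu)-c_1A\lambda^\star k^{1-1/q}.$$

In that case $\delta\ge\delta_0$ whenever $W_k\ge-c_1A\lambda^\star k^{1-1/q}$. Apply (1). ∎

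Define the *excess* of $\phi\in M_{\hat\lambda}$ as $e(\phi)=d(\phi)-D_{1-\beta}$. It is nonnegative when $\hat\lambda>0$. Let $\bar\tau$ be the mean of $\tau$ over $S$, and put $\bar f=\delta(\bar\tau-\tau)$. On $S$,

$$\mu+\bar f=\hat\lambda\tau+\delta\bar\tau.$$

This is the ramp with its slope reduced to $\hat\lambda$. Every function of small excess must be close to it.

**Lemma 7** On $\Omega_K\cap\{\delta\ge\delta_0\}$, uniformly over $\phi\in M_{\hat\lambda}$ with $e(\phi)\le Kkr_k$,

$$\kappa k\int_S(\phi-\mu-\bar f)^2\le e(\phi)+o(k\delta^2).$$

*Proof.* Put $f=\phi-\mu$ and $g=f-\bar f$. The set $S$ is a union of segments along which $\tau$ runs from $0$ to $\ell$ at unit speed, and $\tau$ has the same conditional law on each of them.

Along each segment, $g$ is nonincreasing, while $\bar f$ has conditional mean zero and changes sign from positive to negative at $\tau=\bar\tau$. Subtracting the value of $g$ at that point shows that $\int_Sg\bar f\ge0$. Thus

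$$\int_Sf^2\ge\int_S\bar f^2+\int_Sg^2.\tag{8}$$

With Lemma 2, this gives $\delta^2\le Cr_k$ and $\eta:=\|f\|_\infty+\delta\le Cr_k^{1/(q+2)}$.

We now build a competitor that removes $g$ on $S$ but keeps the fit to the noise elsewhere. Let $b=\hat\lambda\ell+\delta\bar\tau$, and define

$$\tilde\phi=\operatorname{median}\big\{b+\hat\lambda(\tau-\ell),\ \phi,\ b-\hat\lambda|\tau-\ell|\big\}\in M_{\hat\lambda},\qquad \tilde f=\tilde\phi-\mu.$$

On $S$ we have $\tilde f=\bar f$. Off $S$ we have $|b-\mu|\le\delta$ and $|\phi-b|\le\eta$. Hence $\tilde f=f$ where $\tau\ge\ell+\eta/\hat\lambda$.

The intervening strip has volume $O(\eta)$. There $\tilde\phi$ lies between $\phi$ and $b$, so $|\tilde f|\le\max(|f|,\delta)$. By (6) and (8),

$$R(f)-R(\tilde f)\ge\kappa\int_Sg^2-C\eta r_k.\tag{9}$$

For the noise part, let $\chi$ equal one for $\tau\le\ell+\eta/\hat\lambda$ and zero for $\tau\ge\ell+2\eta/\hat\lambda$, and be linear in $\tau$ in between. At every point either $\chi=1$ or $f=\tilde f$, so

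$$G(f)-G(\tilde f)=G(\chi f)-G(\chi\tilde f).$$

Both $\chi f$ and $\chi\tilde f$ are bounded by $\eta$ and have gradients bounded by $C$. Off $S$, these gradients vanish except on a set of volume $O(\eta)$. On $S$ we have $\|\nabla\bar f\|=\delta$, and $\|\nabla\phi\|\le\hat\lambda$ gives

$$\|\nabla g\|^2=\|\nabla\phi-\hat\lambda\nabla\tau\|^2\le-2\hat\lambda\,\nabla g\cdot\nabla\tau.$$

Integrating along the segments yields $\int_S\|\nabla g\|^2\le C\eta$. Consequently $\nabla(\chi f)$ and $\nabla(\chi\tilde f)$ have $L^{2q}$ norm at most $C\eta^{1/(2q)}$. By Lemma 1(a),

$$|G(f)-G(\tilde f)|\le Ckr_k\eta^{1/(2q)}.\tag{10}$$

Since $r_k\le C\delta^2\log k$ and $\eta$ is bounded by a negative power of $k$, we have $r_k\eta^{1/(2q)}=o(\delta^2)$. Finally, $e(\phi)\ge d(\phi)-d(\tilde\phi)$. Combine this with (3), (9) and (10). ∎

Lemma 7 is a global statement, while coverage at one point can be achieved by a local change. The next proof connects the two by combining many local changes into one function. For a planar ramp, write $x=(t,z)$ with $z\in[0,1]^{q-1}$.

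**Theorem 3** Let $q\ge2$, $0<\ell<1$ and $0<\varepsilon<\ell/2$. Suppose $B=\limsup_k\Delta_k/k^{\theta_q}<\infty$. There is a planar ramp of length $\ell$ such that, for all large $k$,

$$\int\mathbb P\big(U(t,z)<\mu(t,z)\big)\,dz\ge1-\varepsilon\quad\text{for all }t\in[\ell/2+\varepsilon,\ \ell],$$

$$\int\mathbb P\big(L(t,z)>\mu(t,z)\big)\,dz\ge1-\varepsilon\quad\text{for all }t\in[0,\ \ell/2-\varepsilon].$$

If $q\le4$, the ramp can have constant variance. If $q\ge3$ and $B=0$, both integrals tend to one, uniformly over these $t$, for every planar ramp of length $\ell$.

*Proof.* Work on $\Omega_K\cap\{\delta\ge\delta_0\}$. The class $M_{\hat\lambda}$ is closed under pointwise maxima and minima, and

$$d(\phi\vee\psi)+d(\phi\wedge\psi)=d(\phi)+d(\psi).$$

Excesses are nonnegative, so

$$e(\phi\vee\psi)\le e(\phi)+e(\psi),\qquad e(\phi\wedge\psi)\le e(\phi)+e(\psi).\tag{11}$$

Fix $t\in[\ell/2+\varepsilon,\ell]$ and let $T=\{z:U(t,z)\ge\mu(t,z)\}$, which we may assume is nonempty. Put $s=\varepsilon\sqrt{\delta/\lambda^\star}$. Choose $N\le C_qs^{-(q-1)}$ points $z_j\in T$ such that every point of $T$ is within $s$ of one of them.

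For each $j$, choose $\phi_j\in\mathscr P$ with $\phi_j(t,z_j)\ge\lambda^\star t$. Let $\Psi=\max_j\phi_j$. By (11) and $\delta\ge\delta_0$,

$$e(\Psi)\le N\Delta_k\le Ck^{(q-1)/(4q)+\theta_q}=Ck^{1-1/q},$$

where $C$ does not depend on $K$. Lemma 7 therefore applies to $\Psi$ when $K$ is large.

Let $z\in T$ and $t'\le\ell/2$. Some $(t,z_j)$ is within distance $t-t'+s^2/(2\varepsilon)$ of $(t',z)$. Hence

$$\Psi(t',z)\ge\lambda^\star t-\hat\lambda(t-t')-\delta\varepsilon/2.$$

Since $(\mu+\bar f)(t',z)=\hat\lambda t'+\delta\ell/2$, it follows that

$$(\Psi-\mu-\bar f)(t',z)\ge\delta(t-\ell/2)-\delta\varepsilon/2\ge\delta\varepsilon/2.$$

Lemma 7 now gives $\kappa k|T|\ell\delta^2\varepsilon^2/8\le N\Delta_k+o(k\delta^2)$. Substituting the bound on $N$ and using $\delta\ge\delta_0$, we obtain

$$|T|\le C_1A^{-(q+3)/4}(\lambda^\star)^{(q-5)/4}\,\frac{\Delta_k}{k^{\theta_q}}+o(1),$$

where $C_1$ depends only on $q,n,\ell,\varepsilon$. Take expectations, let $k\to\infty$, and then let $K\to\infty$. The result is

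$$\limsup_k\sup_t\int\mathbb P\big(U(t,z)\ge\mu(t,z)\big)dz\le C_1BA^{-(q+3)/4}(\lambda^\star)^{(q-5)/4}+\limsup_k\mathbb P(\delta<\delta_0).$$

The same bound holds for the event $L\le\mu$ when $t\le\ell/2-\varepsilon$. To see this, use minima in place of maxima and take $t'\in[\ell/2,\ell]$.

By Lemma 6, the right side is below $\varepsilon$ if $\lambda^\star=1$ and $A$ is large. If $q\le4$, it is also below $\varepsilon$ when $A=1$ and $\lambda^\star$ is large. If $q\ge3$ and $B=0$, it is zero. ∎

The exceptional set in Theorem 1 cannot simply be dropped. It can contain the best system.

**Theorem 4** Let $q\ge2$, $\varepsilon>0$ and $\Delta_k=O(k^{1-1/q})$. There is a problem satisfying Assumption 1, with constant variance and a unique maximizer $x^\star$, for which

$$\liminf_k\mathbb P\big(U(x^\star)<\mu(x^\star)\big)\ge1-\varepsilon.$$

*Proof.* Take the radial ramp with $A=1$ and $\ell=1/2$, and work on $\Omega_K\cap\{\delta\ge\delta_0\}$ with $K$ large. If $\phi\in\mathscr P$ and $\phi(0)\le\mu(0)=0$, then $\phi\le\hat\lambda\tau$. Thus $\phi-\mu-\bar f\le-\delta\bar\tau$ throughout $S$. Lemma 7 gives

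$$\Delta_k\ge\big(\kappa|S|\bar\tau^2-o(1)\big)\,c_0\lambda^\star k^{1-1/q}.$$

This is impossible for large $k$ if $\lambda^\star$ is a sufficiently large constant. By Lemma 6, increasing $\lambda^\star$ further ensures that $\liminf_k\mathbb P(L(0)>\mu(0))\ge1-\varepsilon$. Now negate all outputs. ∎

## 7 CONSEQUENCES AND ILLUSTRATIONS

We can now answer the question of Section 1.

**Corollary 1** Let $0<\alpha<\beta\le1/2$. With the published cutoffs, the plug-in bounds are valid in measure if and only if $q=2$. For $q=2$, every problem satisfying Assumption 1 has $\int\operatorname{err}_k\to0$. For each $q\ge3$, there are constant-variance problems with $\liminf_k\int\operatorname{err}_k$ arbitrarily close to one.

*Proof.* By (1), the slack has exact order $\sqrt k$.

For $q=2$, apply Theorem 1.

For $q\ge3$, apply Theorem 3 with $\ell$ near one and $\varepsilon$ small. Here $B<\infty$ when $q=3$ and $B=0$ when $q\ge4$, so constant variance is allowed in both cases.

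For $q=1$, Theorem 2 applies with $B=v(z_{1-\alpha}-z_{1-\beta})$. Its bound at $x=1$ exceeds $\alpha$ because $z_{1-\alpha}+2z_{1-\beta}>0$. By continuity the bound exceeds $\alpha$ on an interval, and Fatou's lemma completes the proof. ∎

**Corollary 2** For $q\ne2$, $\int\operatorname{err}_k\to0$ for every problem satisfying Assumption 1 if and only if $\Delta_k/k^{\theta_q}\to\infty$. For $q=2$, the condition $\Delta_k/k^{3/8}\to\infty$ is necessary, and $\Delta_k/(k^{3/8}(\log k)^{5/4})\to\infty$ is sufficient. In particular, $\Delta_k=k^{3/4}$ works in every fixed dimension, and no smaller power of $k$ does.

*Proof.* Sufficiency is Theorem 1. For necessity, apply Theorem 2 or Theorem 3 along a subsequence on which $\Delta_k/k^{\theta_q}$ is bounded. The last claim holds because $\theta_q<3/4$ and $\theta_q\to3/4$. ∎

Table 1 evaluates the theorems at the levels used by KAN.

**Table 1:** Large-$k$ behavior with the published cutoffs, $\alpha=0.05$ and $\beta=0.5$.

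| $q$ | $\theta_q$ | Behavior under Assumption 1 |
|---|---|---|
| $1$ | $1/2$ | For $\mu(x)=x$, the Type I error at threshold $\mu(x)$ exceeds $0.05$ for $x\ge0.79$ and $0.29$ at $x=1$. |
| $2$ | $3/8$ | The missed volume vanishes for every problem, although the maximizer can be missed. |
| $3$ | $1/2$ | On a steep planar ramp, nearly all of the sloped region is missed. |
| $\ge4$ | $\ge9/16$ | On every planar ramp, the covered fraction of the sloped region tends to zero. |

In these examples the bounds miss by a vanishing amount. The errors therefore affect systems at or very near the threshold, which the known-constant guarantee does protect. KAN's experiments use at most 49 points from grid or sequential designs, so our theorems neither explain nor contradict them.

Besides enlarging the slack, one can multiply $\hat\lambda$ by a fixed factor greater than one. By KAN's Theorem 2, the inflated constant exceeds $\lambda^\star$ with probability tending to one, which restores asymptotic coverage at the cutoff $D_{1-\alpha}$. Theorems 2–4 show that the procedure needs some such correction if it is to retain its pointwise guarantee.

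All of our statements concern a fixed $\mu$ and are not uniform over Lipschitz functions. The logarithmic gap at $q=2$ remains open, as do the corresponding questions for sequential designs and optimality screening.
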